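# THE GEODESIC DISTANCE OF A LOCAL SCORING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper scoring rule equips a family of distributions with a Riemannian metric, and hence with a geodesic distance. For the logarithmic score this is the Fisher–Rao distance, of diameter $\pi$. We show that for the Hyvärinen score it is identically zero, on every Euclidean space and on every connected Riemannian manifold of dimension at least two.

Nevertheless, adding any positive multiple of the Hyvärinen score to the logarithmic score exactly doubles the diameter. Once the multiple is large enough, two given distinct distributions with spectral gaps lie at distance exactly $2\pi$, and no shortest path joins them. For a family of rules that need no normalising constant, we also find the precise growth exponent at which the distance on a compact space stops vanishing.

## 1. Introduction

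Let $\mathcal X$ be a connected $n$-dimensional Riemannian manifold without boundary, with volume measure $\mu$. Let $\mathcal P$ be the set of distributions $P$ having a smooth positive density $p=dP/d\mu$, and write $l_P:=\log p$. A *path* is a family $(P_t:0\le t\le 1)$ in $\mathcal P$ whose log-density $l_t(x)$ is smooth on each of finitely many slabs $[t_{i-1},t_i]\times\mathcal X$ covering $[0,1]\times\mathcal X$. A dot denotes $\partial/\partial t$, and $\nabla$ the gradient on $\mathcal X$.

Dawid and Lauritzen [3] (see also [2]) associate with a proper scoring rule a *decision geometry*. Its metric $g$ is such that the divergence between $P_t$ and $P_{t+\epsilon}$ is $\frac12\epsilon^2g$ to leading order. They also extend the rule of Hyvärinen [7] to a Riemannian outcome space, where its divergence is
$$d(P,Q)=\tfrac14\,\mathrm E_P\|\nabla l_P-\nabla l_Q\|^2 .$$
We put these two constructions together, and ask how far apart two distributions are in the resulting geometry. The rules and metrics we need are, for $\beta>0$:

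**Logarithmic score:** $S_0(x,Q):=-l_Q(x)$, with $g_0=\mathrm E_{P_t}\,\dot l_t^{\,2}$

**Hyvärinen score:** $S_H(x,Q):=(q^{-1/2}\Delta q^{1/2})(x)$, with $g_H=\frac12\mathrm E_{P_t}\|\nabla\dot l_t\|^2$

**Combined score:** $S_\beta:=S_0+\beta S_H$, with $g_\beta=g_0+\beta g_H$.

The last is the simplest local proper rule having both a logarithmic and a homogeneous part [5, 15]. When $\mathcal X$ is not compact we take these expressions for the metrics as definitions, allowing the value $+\infty$.

The *$g$-length* of a path is $\int_0^1 g^{1/2}\,dt$. Its infimum over paths from $P$ to $Q$ is the *geodesic distance*, written $\rho_0$, $\rho_H$ or $\rho_\beta$. It is classical (see [9]) that
$$\rho_0(P,Q)=2\arccos\int(pq)^{1/2}d\mu,$$
so that $\rho_0$ has diameter $\pi$. Since $\rho_\beta\ge\rho_0$, the distance $\rho_\beta$ also separates distributions. The divergence $d$ has been studied in nonparametric information geometry [16], and the restriction of $g_H$ to a parametric model is used in optimisation [4]. As far as we know, neither $\rho_H$ nor $\rho_\beta$ has been investigated.

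In §§ 2–4 we assume that *either $n\ge2$, or $n=1$ and $\mathcal X$ has infinite length*. We prove:

- $\rho_H$ vanishes identically (Theorem 2.3)
- $\rho_\beta$ has diameter $2\pi$ for every $\beta>0$ (Theorem 3.2)
- $\rho_\beta(P,Q)=2\pi$ for all large $\beta$, if $P\ne Q$ have spectral gaps (Theorem 4.1).

The last of these is the main result. In § 5 we treat other homogeneous rules, and also the circle, where $\rho_H$ does not vanish.

## 2. Collapse of the Hyvärinen distance

Square roots of densities are adapted to $g_0$. For $g_H$ it pays to use fourth roots. Write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. For smooth positive $a,b\in L^4(\mu)$, the *segment* from $a$ to $b$ is the path with densities
$$p_t=c_t^4/Z_t,\qquad c_t:=(1-t)a+tb,\qquad Z_t:=\|c_t\|_4^4 .$$
We also introduce the bilinear expression $W(a,b):=a\nabla b-b\nabla a$.

**Lemma 2.1.** *The segment from $a$ to $b$ has $g_H$-length at most*
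$$\frac{8\,\|W(a,b)\|_2}{\min(\|a\|_4,\|b\|_4)^2}. \tag{1}$$
*Its $g_0$-length $\ell(a,b)$ extends continuously to all pairs of non-zero non-negative functions in $L^4(\mu)$. The extension satisfies $\ell(a,a)=0$, and $\ell(a,b)=\pi$ if $ab=0$.*

*Proof.* We have $\dot l_t=4(b-a)/c_t-\dot Z_t/Z_t$, so $\nabla\dot l_t=4W(a,b)/c_t^2$. The powers of $c_t$ therefore cancel in $g_H$, leaving $g_H=8\|W(a,b)\|_2^2/Z_t$. Now (1) follows from
$$Z_t\ge(1-t)^4\|a\|_4^4+t^4\|b\|_4^4\ge\tfrac18\min(\|a\|_4,\|b\|_4)^4 .$$

Next,
$$g_0=\frac{16}{Z_t}\int(b-a)^2c_t^2\,d\mu-\frac{16}{Z_t^2}\Big\{\int(b-a)c_t^3\,d\mu\Big\}^2 ,$$
which by Hölder's inequality is jointly continuous in $(t,a,b)$ on the stated domain. It vanishes if $a=b$. If $ab=0$ it equals $\dot s^2/\{s(1-s)\}$, where $s:=t^4\|b\|_4^4/Z_t$ increases from $0$ to $1$. The length is then $\int_0^1\{s(1-s)\}^{-1/2}ds=\pi$. □

**Lemma 2.2.** *For any $P\in\mathcal P$ there are smooth compactly supported functions $\chi_j:\mathcal X\to[0,1]$, each equal to $1$ on a non-empty open set, with $\mathrm E_P(\chi_j+\|\nabla\chi_j\|^2)\to0$.*

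*Proof.* For $n\ge2$ we use the usual logarithmic cut-off. Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. In a chart centred at some point put, for large $j$,
$$\chi_j(x):=\varphi(-j^{-1}\log|x|),\qquad \chi_j(0):=1 .$$
The supports shrink to a point, and $\int\|\nabla\chi_j\|^nd\mu=O(j^{1-n})$. By Hölder's inequality,
$$\int\|\nabla\chi_j\|^r\,d\mu\to0\qquad(2\le r\le n). \tag{2}$$
This suffices, since $p$ is locally bounded.

For $n=1$ there are infinitely many disjoint intervals of unit length, and their probabilities tend to $0$. Place a translate of one fixed bump function in each. □

**Theorem 2.3.** *For all $P,Q\in\mathcal P$ and $\beta>0$,*
$$\rho_H(P,Q)=0\qquad\text{and}\qquad\rho_\beta(P,Q)\le2\pi .$$

*Proof.* Put $a:=p^{1/4}$ and $b:=q^{1/4}$. Choose a smooth positive $w\in L^4(\mu)$ such that $W(a,w)$ and $W(b,w)$ are square-integrable. By bilinearity we may take $w=\sum_i\epsilon_i\varphi_i$, where $(\varphi_i)$ is a locally finite partition of unity with compact supports and the $\epsilon_i>0$ decrease fast enough.

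Apply Lemma 2.2 to $\frac12(P+Q)$. Fix a large $j$ and put $f:=1-\chi_j$. Let $\sigma\ge0$ be a non-zero smooth function with compact support in the interior of $\{f=0\}$. For $\epsilon>0$, join $P$ to $Q$ by the four segments linking
$$a,\qquad a(f+\epsilon),\qquad\sigma+\epsilon w,\qquad b(f+\epsilon),\qquad b. \tag{3}$$
As $\epsilon\to0$ these functions converge in $L^4(\mu)$ to the non-zero functions $a$, $af$, $\sigma$, $bf$, $b$.

Since $W(af,\sigma)=0$,
$$W\{a(f+\epsilon),\sigma+\epsilon w\}=\epsilon\{W(a,\sigma)+W(af,w)\}+\epsilon^2W(a,w).$$
All three fields on the right are square-integrable, because $\sigma=0$ and $f=1$ outside a compact set. By Lemma 2.1, as $\epsilon\to0$ the $g_H$-length of the second segment tends to $0$, and its $g_0$-length tends to $\ell(af,\sigma)=\pi$. The same holds for the third segment.

On the first segment $W=-a^2\nabla\chi_j$, so $\|W\|_2^2=\mathrm E_P\|\nabla\chi_j\|^2$. Also $\|a-af\|_4^4\le\mathrm E_P\chi_j$. Thus both lengths of this segment tend to $0$ when we let $\epsilon\to0$ and then $j\to\infty$. The same holds for the fourth segment.

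We have found paths whose $g_H$-lengths tend to $0$ while their $g_0$-lengths tend to $2\pi$. It remains only to note that $g_\beta^{1/2}\le g_0^{1/2}+(\beta g_H)^{1/2}$. □

The path (3) opens a small hole in the density and moves almost all the probability into it. It then returns the probability in the shape of $Q$, and closes the hole. Some such depletion is unavoidable: by Minkowski's inequality, a path with $p_t\ge\epsilon p$ throughout has $g_H$-length at least $\{2\epsilon\,d(P,Q)\}^{1/2}$. No unusual tail behaviour is needed, since we may take $w=a$ whenever $d(P,Q)$ and $d(Q,P)$ are finite.

Vanishing geodesic distance is known for spaces of submanifolds and of diffeomorphisms [14, 8], and for a specially constructed metric on Hilbert space [12]. Jerrard and Maor [8] likewise exploit the low Sobolev cost of acting on a small set. The device of shrinking a volume form in order to alter it cheaply appears in Clarke's work on the $L^2$ metric [1].

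The divergence $d$ is known to be nearly blind to the weights of well-separated mixture components [17], and the efficiency of score matching is governed by isoperimetric constants [10]. Theorem 2.3 shows that no feature of a distribution at all is uniformly Lipschitz for $d^{1/2}$, even between neighbouring densities.

**Corollary 2.4.** *Let $\mathcal X$ be compact, with $n\ge2$. Suppose $F:\mathcal P\to\mathbb R$ satisfies, for some $K,\epsilon>0$,*
$$|F(P)-F(Q)|^2\le K\{d(P,Q)+d(Q,P)\}\quad\text{whenever }\sup|l_P-l_Q|<\epsilon .$$
*Then $F$ is constant.*

*Proof.* On each smooth piece of a path,
$$d(P_s,P_t)+d(P_t,P_s)=(t-s)^2\{g_H(s)+o(1)\}$$
uniformly as $t-s\to0$. Summing over fine partitions gives $|F(P)-F(Q)|\le K^{1/2}\rho_H(P,Q)=0$. □

## 3. Doubling the diameter

Although $g_H$ gives no distance by itself, it has a large effect when added to $g_0$. To see this we give the square-root density a phase. A similar angle, truncated at $\pi$, occurs in the cone construction of the Hellinger–Kantorovich distance [11].

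**Lemma 3.1.** *For all $P,Q\in\mathcal P$,*
$$\rho_\beta(P,Q)\ge2\arccos\int(pq)^{1/2}\cos\Big[\min\big\{\pi,(\beta/8)^{1/2}\|\nabla l_Q-\nabla l_P\|\big\}\Big]d\mu. \tag{4}$$

*Proof.* Take a path from $P$ to $Q$ of finite $g_\beta$-length $L$, and put
$$\theta_t:=\min\{\pi,(\beta/8)^{1/2}\|\nabla l_t-\nabla l_0\|\},\qquad\Psi_t:=p_t^{1/2}e^{i\theta_t}.$$
For each $x$ these are Lipschitz in $t$, and for almost all $t$,
$$|\dot\Psi_t|^2=p_t\big(\tfrac14\dot l_t^{\,2}+\dot\theta_t^2\big)\le\tfrac14p_t\big(\dot l_t^{\,2}+\tfrac\beta2\|\nabla\dot l_t\|^2\big).$$
The right side integrates to $g_\beta/4$. By Minkowski's inequality, $(\Psi_t)$ is a curve of length at most $L/2$ on the unit sphere of complex $L^2(\mu)$. Hence $L/2\ge\arccos\operatorname{Re}\int\overline{\Psi}_0\Psi_1\,d\mu$. □

**Theorem 3.2.** *For every $\beta>0$ and $P\in\mathcal P$,*
$$\sup_{Q\in\mathcal P}\rho_\beta(P,Q)=2\pi .$$
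*The supremum is approached along a sequence $(Q_j)$ with $q_j/p\to1$ uniformly.*

*Proof.* The upper bound is in Theorem 2.3. Let $\varphi$ be a Morse function on $\mathcal X$, and take $q_j\propto p\exp\{j^{-1}\sin(j^2\varphi)\}$. Since $\nabla\varphi\ne0$ almost everywhere, $\varphi$ has an absolutely continuous distribution under $P$. By the Riemann–Lebesgue lemma, $j^2\varphi$ is asymptotically uniform modulo $2\pi$. Therefore
$$\|\nabla l_{Q_j}-\nabla l_P\|=j\,|\cos(j^2\varphi)|\,\|\nabla\varphi\|\to\infty$$
in $P$-probability, and the integral in (4) tends to $-1$. □

## 4. Saturation of the distance

Theorem 3.2 uses increasingly rough distributions. For a fixed pair, the bound (4) never exceeds $2\pi-\rho_0(P,Q)$. We now show that the value $2\pi$ is nevertheless reached, at a finite value of $\beta$.

The *spectral gap* $\lambda(P)$ is the largest $\lambda$ such that
$$\lambda\operatorname{var}_P(f)\le\mathrm E_P\|\nabla f\|^2 \tag{5}$$
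for all bounded locally Lipschitz $f$. It is positive for every $P\in\mathcal P$ if $\mathcal X$ is compact, and for every non-singular normal distribution on $\mathbb R^n$.

We measure the difference between $P$ and $Q$ on their overlap by
$$\delta(P,Q)^2:=\inf_{c\in\mathbb R}\int\min(p,q)\,\min\{1,(l_Q-l_P-c)^2\}\,d\mu .$$
If $P\ne Q$, the integral is positive and continuous in $c$, with a positive limit as $|c|\to\infty$. Thus $\delta(P,Q)>0$.

**Theorem 4.1.** *There is an absolute constant $C$, independent of $\mathcal X$ and of its dimension, such that*
$$\beta\,\min\{\lambda(P),\lambda(Q)\}\,\delta(P,Q)^2>C \tag{6}$$
*implies $\rho_\beta(P,Q)=2\pi$. In this case every path from $P$ to $Q$ has $g_\beta$-length strictly greater than $2\pi$.*

In particular, on a compact $\mathcal X$ any finite set of distributions is exactly equilateral for all large $\beta$.

The theorem rests on the following lemma. It says that a path of length at most $\pi$ may rescale most of $P$ by a common factor, but can hardly change its shape.

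**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. If $\lambda(P)>0$, and $P$ is joined to $M$ by a path of $g_\beta$-length at most $\pi$, then for some $c\in\mathbb R$*
$$\mathrm E_P\min\{1,(l_M-l_P-c)^2\}\le\frac{C_0}{\beta\lambda(P)} . \tag{7}$$

*Proof.* Write $\mathrm E$ for $\mathrm E_P$ and $\lambda$ for $\lambda(P)$. Let $\kappa_*$ be the square root of the density of $M$, and put $A:=\int p^{1/2}\kappa_*\,d\mu\in(0,1]$.

*Step 1: an energy inequality.* Use a multiple of $\int_0^t(g_\beta^{1/2}+\epsilon)\,ds$ as a new time variable, running over $[0,\pi/2]$ and again called $t$. The old time is a Lipschitz function of the new. Hence $\kappa_t:=p_t^{1/2}$ and $\nabla\log\kappa_t$ are Lipschitz in $t$ at each $x$. The new speed is at most $2(1+\epsilon/\pi)$ almost everywhere. Since $\int\kappa_t^2\,d\mu=1$, for small enough $\epsilon$ we have
$$\int_0^{\pi/2}\!\!\int\Big\{\dot\kappa_t^2-\kappa_t^2+\frac\beta2\kappa_t^2\|\nabla\partial_t\log\kappa_t\|^2\Big\}d\mu\,dt=\int_0^{\pi/2}\Big(\frac{g_\beta}4-1\Big)dt\le\frac A4. \tag{8}$$

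Define
$$z:=A\tan t,\qquad y_z:=\frac{\kappa_t}{\kappa_0\cos t},\qquad k:=\frac{\kappa_*}{A\kappa_0},$$
so that $y_0=1$ and $\mathrm Ek=1$. Define also
$$R:=\int_0^\infty(\partial_zy_z-k)^2dz,\qquad h(z)^2:=\mathrm E\big(y_z^2\,\|\nabla\partial_z\log y_z\|^2\big),$$
where $R$ is a function on $\mathcal X$.

Fix $x$ and write $\kappa_t=\omega+\xi$, with $\omega:=\kappa_0\cos t+\kappa_*\sin t$. Then
$$\xi=\kappa_0(y_z-1-zk)\cos t$$
is Lipschitz in $t$ and vanishes at both ends. As $\ddot\omega=-\omega$, integration by parts gives
$$\int_0^{\pi/2}(\dot\kappa_t^2-\kappa_t^2)\,dt=-2\kappa_0\kappa_*+\int_0^{\pi/2}(\dot\xi^2-\xi^2)\,dt .$$
Now
$$\dot\xi^2-\xi^2=(\dot\xi+\xi\tan t)^2-\partial_t(\xi^2\tan t),$$
and $\xi^2\tan t$ tends to $0$ at both ends. Using $dz=A\sec^2t\,dt$, we obtain
$$\int_0^{\pi/2}(\dot\kappa_t^2-\kappa_t^2)\,dt=A\kappa_0^2(R-2k).$$
The same substitution turns the gradient term of (8) into $\frac12A\beta\int_0^\infty h^2dz$. On dividing by $A$, (8) becomes
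$$\mathrm ER+\frac\beta2\int_0^\infty h^2dz\le\frac94 . \tag{9}$$
In particular,
$$\eta^2:=\frac1\lambda\int_0^\infty h^2dz\le\frac9{2\beta\lambda}.$$
The left side of (7) is at most $1$. So, by enlarging $C_0$, we may assume that $\eta\le10^{-4}$. We also note that, by the Cauchy–Schwarz inequality,
$$|y_z-1-zk|\le(zR)^{1/2}. \tag{10}$$

*Step 2: the running minimum.* Put
$$Y_z:=\frac{y_z}{1+z}=\frac{\kappa_t}{\kappa_0(\cos t+A\sin t)} .$$
This is positive, and both it and its gradient are continuous on $[0,\infty]\times\mathcal X$. We have $Y_0=1$ and $Y_\infty=k$. For $0\le z\le\infty$ let
$$m_z:=\min_{0\le s\le z}Y_s,\qquad G_z:=\int_0^zY_s\,\|\nabla\partial_s\log y_s\|\,ds .$$
Minkowski's inequality gives $(\mathrm EG_z^2)^{1/2}\le\int_0^zh(s)(1+s)^{-1}ds$. Hence
$$\mathrm EG_z^2\le\Big(\int_0^zh\Big)^2,\qquad\mathrm EG_\infty^2\le\lambda\eta^2. \tag{11}$$

We claim that
$$m_z\|\nabla\log Y_s\|\le G_z\quad(s\le z),\qquad\|\nabla m_z\|\le G_z\quad\text{a.e.} \tag{12}$$
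The first bound holds because $\nabla\log Y_s=\int_0^s\nabla\partial_u\log y_u\,du$, and $m_z\le Y_u$ for $u\le z$. For the second, $m_z$ is locally Lipschitz. Let $x$ be a point where it is differentiable, and let $s$ attain the minimum at $x$. Then $Y_s-m_z$ is non-negative and vanishes at $x$. So $\nabla m_z=\nabla Y_s=m_z\nabla\log Y_s$ at $x$, and the first bound applies.

*Step 3: a lower bound for $\mathrm Em_\infty$.* Let $U:=\{R\le3k\}$. By (9), $\mathrm E(k1_{U^c})\le\frac13\mathrm ER\le\frac34$, so
$$\mathrm E(k1_U)\ge\tfrac14. \tag{13}$$
On $U$ we have $(zR)^{1/2}\le\frac{\sqrt3}2(1+zk)$. Thus (10) gives
$$y_z\ge\tfrac18(1+zk),\qquad m_\infty\ge\tfrac18\min(1,k)\qquad\text{on }U. \tag{14}$$

We must exclude the possibility that (13) is due to very large values of $k$ on a very small set. We do this one level set at a time, in the manner of Maz'ya's capacitary inequalities [13].

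By Markov's inequality, the set $V:=\{k\le4,\ R\le9\}$ has probability at least $\frac12$. On $V$, (10) gives
$$Y_z\le\frac{1+4z+3z^{1/2}}{1+z}<6 .$$
Hence the bounded locally Lipschitz function
$$F_z:=m_z(1-6/Y_z)_+$$
vanishes on $V$, which implies $\mathrm EF_z^2\le2\operatorname{var}_P(F_z)$. Almost everywhere on $\{Y_z>6\}$, (12) gives
$$\|\nabla F_z\|\le(1-6/Y_z)\|\nabla m_z\|+(6/Y_z)\,m_z\|\nabla\log Y_z\|\le G_z ,$$
while $\nabla F_z=0$ almost everywhere on the complement. By (5) and (11),
$$\mathrm EF_z^2\le\frac2\lambda\Big(\int_0^zh\Big)^2 .$$

Let $0<z\le1$. On $U\cap\{k>192/z\}$, (14) gives $Y_z\ge zk/16>12$ and $m_z\ge\frac18$, so that $F_z\ge\frac1{16}$. Consequently
$$P\big(U\cap\{k>192/z\}\big)\le\frac{512}\lambda\Big(\int_0^zh\Big)^2 .$$
Hardy's inequality [6, Theorem 327] states that $\int_0^\infty z^{-2}(\int_0^zh)^2dz\le4\int_0^\infty h^2dz$. It yields
$$\mathrm E\{(k-192)_+1_U\}=192\int_0^1P\big(U\cap\{k>192/z\}\big)\frac{dz}{z^2}\le192\cdot512\cdot4\,\eta^2\le\tfrac18 .$$
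With (13) this gives $\mathrm E\{\min(k,192)1_U\}\ge\frac18$. By (14),
$$\mathrm Em_\infty\ge\gamma:=\frac1{64\cdot192}. \tag{15}$$

*Step 4: conclusion.* Write $m:=m_\infty$ and $v:=m^2/k$. Since $m\le\min(1,k)$, both functions take values in $(0,1]$. By (12),
$$\|\nabla v\|\le\frac mk\big(2\|\nabla m\|+m\|\nabla\log k\|\big)\le3G_\infty\quad\text{a.e.}$$
So (5) and (11) give $\operatorname{var}_P(m)\le\eta^2$ and $\operatorname{var}_P(v)\le9\eta^2$. By the Cauchy–Schwarz inequality and (15), $\mathrm Ev\ge(\mathrm Em)^2/\mathrm Ek\ge\gamma^2$.

Now $l_M-l_P=2\log(Ak)$ and $k=m^2/v$. Thus, for a suitable constant $c$,
$$l_M-l_P-c=4\log(m/\mathrm Em)-2\log(v/\mathrm Ev).$$
Since $\min(1,|\log s|)\le2|s-1|$ for all $s>0$, we deduce
$$\big[\mathrm E\min\{1,(l_M-l_P-c)^2\}\big]^{1/2}\le\frac{8\eta}\gamma+\frac{12\eta}{\gamma^2}.$$
As $\eta^2\le9/(2\beta\lambda)$, this proves (7). □

*Proof of Theorem 4.1.* Take $C:=4C_0$, and let $\lambda$ be the smaller of the two spectral gaps. Suppose that some path from $P$ to $Q$ has length at most $2\pi$. Let $M$ divide it into two parts of equal length, and apply Lemma 4.2 from each end. This gives constants $c,c'$ such that both
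$$\min(1,|l_M-l_P-c|)\qquad\text{and}\qquad\min(1,|l_M-l_Q-c'|)$$
have norm at most $\{C_0/(\beta\lambda)\}^{1/2}$ in $L^2\{\min(p,q)\,d\mu\}$. By the triangle inequality, $\delta(P,Q)^2\le4C_0/(\beta\lambda)$, contradicting (6).

So every path is longer than $2\pi$. By Theorem 2.3, the infimum of the lengths is $2\pi$. □

### 4.1. Normal distributions

On $\mathbb R^n$ take $P=N(0,s^2I)$ and $Q=N(s\theta,s^2I)$, with $0<\|\theta\|\le1$. Both have spectral gap $s^{-2}$.

Let $x_1$ be the coordinate of $x/s$ in the direction of $\theta$. Then $l_Q-l_P$ equals $\|\theta\|x_1$ up to a constant. The $x_1$-marginal of $\min(p,q)$ is bounded above by the standard normal density, and below by an absolute constant on $[-1,1]$. Hence $\delta(P,Q)/\|\theta\|$ lies between two positive absolute constants. Theorem 4.1 therefore gives $\rho_\beta(P,Q)=2\pi$ as soon as $\beta\|\theta\|^2/s^2$ exceeds an absolute constant.

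On the other hand, simple translation is a path of length
$$\big(\|\theta\|^2+\tfrac12\beta\|\theta\|^2/s^2\big)^{1/2},$$
which is less than $2\pi$ when $\beta\|\theta\|^2/s^2\le76$. So for these pairs, at every scale and in every dimension, condition (6) is sharp apart from the value of $C$. We have made no attempt to optimise that value.

## 5. Entropies of faster growth

The logarithmic term in $S_\beta$ prevents collapse, but it brings back the normalising constant. On a compact space there is another remedy.

Let $\mathcal X$ now be compact, of any dimension $n\ge1$. For $r\ge2$ put $\Phi(v):=(1+\|v\|^2)^{r/2}$ on each tangent space, with gradient $\Phi'$ and Hessian $\Phi''$. The construction of homogeneous rules in [15, 5] gives:

**Entropy:** $H(P)=-\mathrm E_P\Phi(\nabla l_P)$

**Scoring rule:** $S(\cdot,Q)=\operatorname{div}\Phi'(\nabla l_Q)+\langle\Phi'(\nabla l_Q),\nabla l_Q\rangle-\Phi(\nabla l_Q)$

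**Metric:** $g=\mathrm E_{P_t}\,\Phi''(\nabla l_t)(\nabla\dot l_t,\nabla\dot l_t)$.

This rule needs $q$ only up to a scale factor, and for $r=2$ we have $g=4g_H$. In general $g$ lies between $r$ and $r(r-1)$ times
$$\mathrm E_{P_t}\big\{(1+\|\nabla l_t\|^2)^{(r-2)/2}\,\|\nabla\dot l_t\|^2\big\}. \tag{16}$$

**Theorem 5.1.** *If $r\le n$, the geodesic distance of $g$ vanishes identically. If $r>n$, it is positive between any two distinct distributions. In particular, $\rho_H$ separates distributions on the circle.*

*Proof.* Suppose $r\le n$, and put $N:=r+2$. Redefine segments by $p_t=c_t^N/Z_t$, with $Z_t=\|c_t\|_N^N$. The powers of $c_t$ again cancel, and (16) becomes
$$\frac{N^2}{Z_t}\int\big(c_t^2+N^2\|\nabla c_t\|^2\big)^{(r-2)/2}\,\|W\|^2\,d\mu, \tag{17}$$
where $Z_t\ge2^{-N}\min(Z_0,Z_1)$.

Use the path (3) with $a=p^{1/N}$, $b=q^{1/N}$ and $w=1$. For fixed $j$, (17) is $O(\epsilon^2)$ on the two inner segments. On the two outer segments it is at most a constant multiple of
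$$\int(\|\nabla\chi_j\|^2+\|\nabla\chi_j\|^r)\,d\mu,$$
uniformly for $\epsilon\le1$ and large $j$. By (2), the total length can be made arbitrarily small.

Now suppose $r>n$. Take a path of length $L$ from $P$ to $Q\ne P$, and put
$$u_t:=l_t-l_0,\qquad\epsilon:=\min(1,\sup|u_1|)>0 .$$
Let $T$ be the first time at which $\sup|u_t|=\epsilon$. Then $p_t\ge e^{-1}\min p$ for $t\le T$. Below, $K_1,K_2,K_3$ depend only on $\mathcal X$, $P$ and $r$.

The map $J(v):=(1+\|v\|^2)^{(r-2)/4}v$ has a symmetric derivative, whose eigenvalues lie between $1$ and $r/2$ times $(1+\|v\|^2)^{(r-2)/4}$. The upper bound, with (16) and Minkowski's inequality, gives
$$\|J(\nabla l_T)-J(\nabla l_0)\|_2\le K_1L .$$
At least half of the straight line from $v'$ to $v$ lies at distance at least $\|v-v'\|/4$ from the origin. The lower bound on the eigenvalues therefore gives
$$\|J(v)-J(v')\|\ge2^{1-r}\|v-v'\|^{r/2}.$$
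Hence $\|\nabla u_T\|_r\le K_2L^{2/r}$.

Since $p_T$ and $p$ both integrate to $1$, the function $u_T$ vanishes somewhere. Morrey's inequality bounds the oscillation of a smooth function $u$ on $\mathcal X$ by a constant multiple of $\|\nabla u\|_r$ when $r>n$. Thus $\epsilon\le K_3L^{2/r}$, which bounds $L$ below independently of the path. □

We have not determined $\rho_\beta(P,Q)$ below the threshold (6), nor whether the spectral gap assumption can be removed from Theorem 4.1. It is natural to conjecture that on a compact space a shortest path exists, in a suitable completion of $\mathcal P$, whenever $\rho_\beta(P,Q)<2\pi$. It would also be of interest to find the analogue of Theorem 5.1 for the higher-order local rules of [15].
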